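# Rational solvers at the Zolotarev rate for fractional linear systems with real or complex coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear systems $\sum_{i=1}^N c_iA^{\alpha_i}x=b$ with exponents $\alpha_1>\cdots>\alpha_N\geq0$. Antoine and Lorin proved that a preconditioned gradient method converges when $c_i=1$, $0<\alpha_i<1$, and $A$ is Hermitian with a suitably located spectrum. We show that, if $A$ is Hermitian positive definite with condition number $\kappa$, every nonsingular system of this form, with arbitrary complex coefficients, can be solved in exact arithmetic to relative accuracy $\varepsilon\leq2/3$ with at most

$$\Big\lceil\frac{\log(16\kappa)\log(48/\varepsilon)}{2\pi^2}\Big\rceil+2\lfloor\alpha_1\rfloor+4N$$

shifted classical linear systems. The bound is independent of the coefficients, of the gaps between the exponents, and of cancellation in the sum. Among solvers given by a fixed real rational function, the leading term is optimal in the worst case, and an additive term is unavoidable. The error estimates extend, with other constants, to non-Hermitian matrices. For real coefficients the spectrum only has to avoid $(-\infty,0]$. For complex coefficients it suffices that the numerical range lie in the open right half-plane.

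**Keywords.** Fractional linear systems, rational approximation, Stieltjes function, Zolotarev number, fractional PDE

## 1 Introduction

We consider Multi-matrix Fractional Linear Systems (MFLS), in the terminology of Antoine and Lorin [1], with general coefficients:

$$\text{find } x\in\mathbb C^n \text{ such that } f(A)x=b,\qquad f(z)=\sum_{i=1}^Nc_iz^{\alpha_i}. \tag{1}$$

Here i) the eigenvalues of $A\in\mathbb C^{n\times n}$ lie in $\Omega=\mathbb C\setminus(-\infty,0]$, and all powers are principal, ii) $\alpha_1>\cdots>\alpha_N\geq0$ and $c_i\in\mathbb C\setminus\{0\}$, and iii) $f(A)$ is invertible. We set $d=\lfloor\alpha_1\rfloor$. Such systems come from equations with several spectral fractional Laplacians. Coefficients of both signs occur in indefinite problems, and complex ones occur in implicit schemes for fractional Schrödinger equations.

The main convergence result of [1], Proposition 2, concerns $c_i=1$, $0<\alpha_i<1$ and Hermitian $A$. The gradient iteration preconditioned by $A^{-\alpha_1}$ is shown to contract by the factor $(N-1)\lambda_{\min}^{\alpha_2-\alpha_1}$, provided that this factor is less than one. Each step requires $N-1$ standard Fractional Linear Systems (FLS) $A^\alpha y=v$. A second iteration is preconditioned by $A^{-\alpha_N}$. With the unit step analyzed there, neither iteration is a contraction when $\lambda_{\min}\leq1\leq\lambda_{\max}$.

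Better bounds follow from the literature on matrix functions. If $c_i>0$ and $0<\alpha_i<1$, then $1/f$ is a Stieltjes function [16]. For Hermitian $A$, the relative error bound of Beckermann, Bisch and Luce [4, Theorem 2.1 and Corollary 2.4] then gives accuracy $\varepsilon$ with about $\log(16\kappa)\log(8/\varepsilon)/(2\pi^2)$ classical systems. This is Zolotarev's optimal rate for the square root, and twice the rate of the bounds for rational Krylov methods with prescribed poles [5, 13]. It is also noted in [4] that relative bounds survive multiplication by a rational function.

For other coefficients or exponents, $1/f$ may have poles, even between the eigenvalues of $A$. Approximating the powers one at a time gives an error proportional to $\sum_i|c_i|\lambda^{\alpha_i}$, which can exceed $|f(\lambda)|$ by any factor. Asymptotic rates for a fixed function are known in great generality [10], in particular for complex Cauchy integrals with additional poles [2, 3], but they give no control that is uniform in $f$. For two terms with positive weights and exponents in $[-1,1]$, such uniformity was observed numerically in [7].

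We prove that the square-root rate holds for every $f$ in (1), in relative error and uniformly in $f$, at the cost of $O(N+d)$ additional systems. For real coefficients, this follows from a factorization of $f$ combined with the approach of [4]. Complex coefficients require a further construction, which is the main part of the paper. To our knowledge, no uniform bound at this rate was available in either case.

### 1.1 Rational solvers

The degree of a rational function is the larger of the degrees of its numerator and denominator. A rational function $r$ of degree $M$ is a product of $M$ factors of degree one. Hence $r(A)b$ costs at most $M$ classical systems $(A-\zeta I)y=v$, where a product by $A$ is counted as one system.

For $0\leq\theta<\pi$, let $\Sigma_\theta=\{z\neq0:|\arg z|\leq\theta\}$. By *$2m$ symmetric nodes* we mean a list $z_1,\dots,z_{2m}\in\Omega$, with repetitions allowed, which is invariant under conjugation. We associate with it

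$$\omega(z)=\prod_{j=1}^{2m}(z-z_j),\qquad B=\prod_{j=1}^{2m}\varphi_{z_j},\qquad \varphi_\zeta(z)=\frac{\sqrt z-\sqrt\zeta}{\sqrt z+\overline{\sqrt\zeta}}.$$

Each $\varphi_\zeta$ maps $\Omega$ conformally onto the unit disk. For $\xi>0$ and $z=\xi e^{v+\mathrm iy}\in\Omega$, we have

$$|\varphi_\xi(z)|^2=|\varphi_z(\xi)|^2=\frac{\cosh(v/2)-\cos(y/2)}{\cosh(v/2)+\cos(y/2)}. \tag{2}$$

In particular, $|\varphi_\xi(z)|\leq1/2$ when $|v|\leq1$ and $|y|\leq\pi/2$.

Let $0<\lambda_-<\lambda_+$ and $\kappa=\lambda_+/\lambda_-$. With $\mathsf K$ the complete elliptic integral of the first kind, set

$$\ell=\pi\,\mathsf K\big(\sqrt{1-1/\kappa}\big)\big/\mathsf K\big(1/\sqrt\kappa\big)\leq\log(16\kappa).$$

The solution of Zolotarev's problem [6, Section 3] gives

$$e^{-\pi^2k/\ell}\leq\min_{w_1,\dots,w_k\in\mathbb C}\ \max_{\sqrt{\lambda_-}\leq w\leq\sqrt{\lambda_+}}\ \prod_{j=1}^k\Big|\frac{w-w_j}{w+w_j}\Big|\leq2e^{-\pi^2k/\ell}. \tag{3}$$

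The minimum is attained at explicitly known positive points.

### 1.2 Organization of the paper

Section 2 states the main theorem and proves it for real coefficients, then for complex coefficients on the positive axis, and finally for complex coefficients on sectors. Section 3 gives lower bounds. Section 4 contains extensions and remarks, and Section 5 concludes.

## 2 Derivation and analysis of the MFLS rational solvers

For real coefficients, let $s$ be the number of sign changes in the sequence $(c_i\sin\pi\alpha_i)_i$, with zero terms omitted. Then $s\leq N-1$. If all $c_i$ are positive, we also have $s\leq d$.

We call a compact set $E$ containing the spectrum of $A$ a *$C_A$-spectral set* if $\|F(A)\|\leq C_A\max_E|F|$ for all $F$ holomorphic near $E$, in the Euclidean norm. For normal $A$, any such $E$ works with $C_A=1$. For arbitrary $A$, the numerical range works with $C_A=1+\sqrt2$ [8], recently improved to $2$ [12]. Any compact neighborhood of the spectrum works with some finite $C_A$, by Cauchy's formula.

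**Theorem 1.** *Let $f$ be as in (1), and fix $2m$ symmetric nodes, with $m\geq1$. Consider one of the following cases.*

| Case | Coefficients | Angle | $\nu$ | $\Gamma$ |
|---|---|---|---|---|
| (a) | real | $0\leq\theta<\pi$ | $d+s$ | $4/\cos^3(\theta/2)$ |
| (b) | complex | $\theta=0$ | $2d+4N$ | $12$ |
| (c) | complex | $0\leq\theta<\pi/2$ | $120(N+d)$ | $68/\cos^2(\pi/4+\theta/2)$ |

*There is a rational function $f_m$ of degree at most $m+\nu$, independent of $A$ and $b$, such that*

$$|f-f_m|\leq\Gamma\,\frac{|B|}{(1-|B|)^2}\,|f|\qquad\text{on }\Sigma_\theta. \tag{4}$$

*Suppose moreover that $E\subset\Sigma_\theta$ is a $C_A$-spectral set for $A$, that $f(A)$ is invertible, and that $\beta:=\max_E|B|\leq1/(3\Gamma)$. Then $x_m=f_m(A)^{-1}b$ is well defined, and*

$$\|x-x_m\|\leq2C_A\Gamma\beta\,\|x\|,\qquad \|b-f(A)x_m\|\leq2C_A\Gamma\beta\,\|b\|. \tag{5}$$

For $E=[\lambda_-,\lambda_+]$, the nodes $z_j=w_j^2$ from (3) give $\beta\leq2e^{-2\pi^2m/\ell}$. Cases (a) and (b) with $\theta=0$ therefore yield the following counts.

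**Corollary 1.** *Let $A$ be Hermitian with spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, let $f(A)$ be invertible, and let $0<\varepsilon\leq2/3$. A relative error and a relative residual at most $\varepsilon$ are obtained with at most*

$$\Big\lceil\frac{\ell}{2\pi^2}\log\frac{16}{\varepsilon}\Big\rceil+d+s\qquad\text{or}\qquad\Big\lceil\frac{\ell}{2\pi^2}\log\frac{48}{\varepsilon}\Big\rceil+2d+4N$$

*classical systems, for real or complex coefficients respectively.*

If $f$ is a polynomial, we take $f_m=f$. We exclude this case from the constructions below.

### 2.1 Interpolation of Cauchy integrals

We write $F^*(z)=\overline{F(\bar z)}$. For a possibly complex measure $\mu$ on $[0,\infty)$ with $\int d|\mu|/(1+t)<\infty$, we set

$$\hat\mu(z)=\int\frac{d\mu(t)}{z+t}.$$

Let $\mathcal S$ be the class of nonzero Stieltjes functions $g=g_\infty+\hat\sigma$, where $g_\infty\geq0$ and $\sigma\geq0$. We use three classical facts [16, Chapters 2, 6 and 7].

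- **(S1)** If $g\in\mathcal S$, then $1/(zg)\in\mathcal S$.
- **(S2)** A sequence in $\mathcal S$ with a fixed value at one positive point has a subsequence converging locally uniformly on $\Omega$ to an element of $\mathcal S$.
- **(S3)** On an open interval where $g$ has continuous boundary values, $d\sigma(t)=-\pi^{-1}\operatorname{Im}g(-t+\mathrm i0)\,dt$.

We say that $\mu$ has *angle $\vartheta$* if $|\arg(d\mu/d|\mu|)|\leq\vartheta$. Suppose that $\vartheta+\theta/2<\pi/2$ and $z\in\Sigma_\theta$. The argument of $z+t$ lies between $0$ and $\arg z$. Multiplying by $e^{\mathrm i(\arg z)/2}$ and taking real parts gives

$$|\hat\mu(z)|\geq\cos\Big(\vartheta+\frac\theta2\Big)\int\frac{d|\mu|}{|z+t|},\qquad |g(z)|\geq\cos\frac\theta2\,\Big(g_\infty+\int\frac{d\sigma}{|z+t|}\Big). \tag{6}$$

The second inequality holds for every $g\in\mathcal S$ and every $\theta<\pi$. In particular, $g$ has no zero in $\Omega$.

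The next lemma adapts the proofs of [4, Theorems 2.1 and 2.6] to complex measures. As explained there, the error formula goes back to Gonchar and the Cauchy–Schwarz step to Freud.

**Lemma 1.** *Let $\mu$ have infinite support and angle $\vartheta<\pi/2$, and fix $2m$ symmetric nodes. There is a rational function $\hat\mu_m=S/T$, with $\deg S<\deg T=m$, such that, whenever $\vartheta+\theta/2<\pi/2$,*

$$|\hat\mu(z)-\hat\mu_m(z)|\leq\frac{4}{\cos^2(\vartheta+\theta/2)}\,\frac{|B(z)|}{(1-|B(z)|)^2}\int\frac{d|\mu|}{|z+t|},\qquad z\in\Sigma_\theta. \tag{7}$$

*If $\mu\geq0$, then $\hat\mu_m\in\mathcal S$, and $(\hat\mu-\hat\mu_m)/\omega$ is holomorphic in $\Omega$ and positive on $(0,\infty)$.*

**Proof.** By symmetry of the nodes, $\omega(-t)>0$ for $t\geq0$. Put $d\rho=d\mu/\omega(-t)$. The form $\int p_1\overline{p_2}\,d\rho$ has positive definite real part on polynomials of degree less than $m$. Hence there is a monic $T$ of degree $m$ with $\int T(-t)t^k\,d\rho=0$ for $0\leq k<m$. Set

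$$J(z)=\int\frac{T(-t)}{z+t}\,d\rho,\qquad S=T\hat\mu-\omega J=\int\frac{T(z)\omega(-t)-T(-t)\omega(z)}{z+t}\,d\rho.$$

Then $S$ is a polynomial, and $\hat\mu-S/T=\omega J/T$. For any polynomial $V$ of degree at most $m$, orthogonality applied to $(V(z)-V(-t))/(z+t)$ gives

$$V(z)J(z)=\int\frac{T(-t)V(-t)}{z+t}\,d\rho. \tag{8}$$

Taking $V=T$ shows that $TJ\to0$ as $z\to+\infty$. Thus $S/T\to0$, and $\deg S<m$.

Fix $z\in\Sigma_\theta$, and put

$$c=\cos(\vartheta+\theta/2),\qquad \mathcal I(V)=\int\frac{|V(-t)|^2}{|z+t|}\,d|\rho|.$$

We apply (8) with $V=T$ and with $V=T^*$. In the second case we use (6) for the measure $|T(-t)|^2d\rho$. This gives

$$|T(z)J(z)|\leq\mathcal I(T)\leq c^{-1}|T^*(z)J(z)|.$$

Since $\mathcal I(T)>0$, we get $T^*(z)J(z)\neq0$ and $|T(z)|\leq c^{-1}|T^*(z)|$. The same inequality at $\bar z$ reads $|T^*(z)|\leq c^{-1}|T(z)|$. Therefore $T(z)\neq0$ and $\mathcal I(T)\leq c^{-2}|T(z)J(z)|$.

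By (8) and the Cauchy–Schwarz inequality, $|V(z)J(z)|^2\leq\mathcal I(T)\mathcal I(V)$. Consequently

$$|\hat\mu(z)-\hat\mu_m(z)|\leq\frac{|\omega(z)|}{c^2|V(z)|^2}\,\mathcal I(V).$$

We now choose the polynomial

$$V(z)=\tfrac12\prod_j(\sqrt{z_j}+\sqrt z)+\tfrac12\prod_j(\sqrt{z_j}-\sqrt z).$$

The two products multiply to $\omega$, their ratio is $B$, and they are complex conjugates on the negative axis. Hence $|V(-t)|^2\leq\omega(-t)$ and $\omega/V^2=4B/(1+B)^2$. This proves (7).

If $\mu\geq0$, the zeros $-t_k$ of $T$ are simple and negative. The residue of $S/T$ at $-t_k$ equals $\omega(-t_k)$ times the Gauss quadrature weight of $\rho$ at $t_k$, so it is positive. Finally, $J/T>0$ on $(0,\infty)$ by (8) with $V=T$. □

For a nonrational $g=g_\infty+\hat\sigma\in\mathcal S$, we write $g_m=g_\infty+\hat\sigma_m$.

### 2.2 The case of real coefficients

We call a finite sum $h=\sum_ja_jz^{\gamma_j}$, with $\gamma_j\geq0$, a *power sum*. Its *order* is $\lfloor\max_j\gamma_j\rfloor$, and it is *real* if all $a_j$ are real. Its jump across the cut is

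$$D_h(t)=\frac{h(-t+\mathrm i0)-h(-t-\mathrm i0)}{2\mathrm i}=\sum_ja_j\sin(\pi\gamma_j)\,t^{\gamma_j},\qquad t>0.$$

The jump vanishes identically only if $h$ is a polynomial. For a polynomial $q$, we have $D_{qh}(t)=q(-t)D_h(t)$. By Descartes' rule [14, Part V, Chapter 1], a nonzero real power sum has at most as many positive zeros as its coefficients, ordered by exponent, have sign changes.

For $k\in\mathbb N_0$ and $0<\gamma<1$, we have

$$z^{k+\gamma}=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{z^{k+1}t^{\gamma-1}}{z+t}\,dt.$$

Truncate this integral and divide $z^{k+1}$ by $z+t$, with remainder $(-t)^{k+1}$. For a power sum $h$ of order at most $e$, we obtain

$$h(z)=\lim_{j\to\infty}\Big(p_j(z)-\frac1\pi\int_{1/j}^j\frac{D_h(t)}{z+t}\,dt\Big) \tag{9}$$

locally uniformly on $\Omega$. The $p_j$ are polynomials of degree at most $e$, and they are real if $h$ is real.

The following lemma belongs to the factorization theory of generalized Nevanlinna functions [9, 11]. We give a direct proof with the degree bound that we need.

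**Lemma 2.** *Let $h$ be a real power sum of order at most $e$. Suppose that $D_h\not\equiv0$ and that $D_h$ does not change sign. Then $h=Pg$, where $g\in\mathcal S$ is nonrational and $P$ is a real polynomial of degree at most $e+1$. If $g_\infty>0$, then $\deg P\leq e$.*

**Proof.** Replace the integrals in (9) by sufficiently fine Riemann sums. Then $h$ is a locally uniform limit of functions

$$h_j=p_j+\sum_{i=1}^{k}\frac{a_i}{z+t_i},\qquad 0<t_1<\cdots<t_k,$$

where the $a_i$ are nonzero and have a common sign. The numbers $k$, $a_i$ and $t_i$ depend on $j$.

Between consecutive poles, $h_j$ takes all real values. It therefore has zeros $-y_i$ with $t_i<y_i<t_{i+1}$. By interlacing, the function

$$\frac{\prod_{i<k}(z+y_i)}{\prod_{i\leq k}(z+t_i)}$$

has positive residues. Let $g^{(j)}\in\mathcal S$ be its multiple with $g^{(j)}(1)=1$. Then $h_j/g^{(j)}$ is a real polynomial of degree at most $(e+k)-(k-1)=e+1$.

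By (S2), a subsequence of $g^{(j)}$ converges to some $g\in\mathcal S$. Since $g$ has no zeros, $P=h/g$ is a limit of these polynomials. The function $g$ is nonrational because $D_h\not\equiv0$. The last claim follows from $h(z)=o(z^{e+1})$ as $z\to+\infty$. □

Let $f$ have real coefficients, and let $Q=\prod_j(z+t_j)$, where the $t_j>0$ are the points at which $D_f$ changes sign. Then $\deg Q\leq s$, and Lemma 2 applies to $Qf$. Hence

$$f=\frac PQ\,g,\qquad g\in\mathcal S,\qquad \deg Q\leq s,\qquad \deg P\leq d+s+1. \tag{10}$$

All the zeros of $f$ in $\Omega$ are carried by $P$, and Algorithm 1 reproduces them exactly. This is why cancellation in $f$ has no effect on the relative error.

> **Algorithm 1** Rational solver for real coefficients
>
> 1: Factor $f=Pg/Q$ as in (10).
>
> 2: Form $g_m$ by Lemma 1, and set $f_m=Pg_m/Q$.
>
> 3: Compute $x_m=f_m(A)^{-1}b$.

**Proposition 1.** *The function $f_m$ of Algorithm 1 satisfies the degree bound and the estimate (4) of case (a).*

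**Proof.** The denominator $QT$ has degree at most $m+s$. The numerator $P(g_\infty T+S)$ has degree at most $m+d+s$, by the last claim of Lemma 2. We have $|f-f_m|=|f|\,|g-g_m|/|g|$. Now apply (7) with $\vartheta=0$, and then (6). □

### 2.3 Extension to complex coefficients

The jump $D_f$ is now complex, and in general no polynomial multiplier makes it real. We show that a multiplier of low degree confines it to a quarter plane on the whole cut.

**Lemma 3.** *There is a nonzero polynomial $q$ of degree at most $d+4N$ such that*

$$|\operatorname{Im}D_{qf}(t)|\leq\operatorname{Re}D_{qf}(t)\qquad\text{for all }t>0.$$

**Proof.** Write $D_f=D_1+\mathrm iD_2$. Here $D_1$ and $D_2$ are real power sums in $t$, with at most $N$ terms, noninteger exponents, and order at most $d$. If they are linearly dependent, $D_f$ is a complex multiple of a real power sum. We then take for $q$ a suitable constant times $\prod_j(z+t_j)$, where the $t_j$ are the sign changes of that sum.

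Suppose that they are independent, so that $N\geq2$. The function $\Delta=(D_1-D_2)(D_1+D_2)$ changes sign at $l\leq2N-2$ positive points $\xi_1,\dots,\xi_l$. Put $\Pi(t)=\prod_j(t-\xi_j)$.

*Step 1. For every nonrational $g\in\mathcal S$, there are rational $g^\pm\in\mathcal S$ of degree at most $N$ such that*

$$(g^+-g)\,\Pi\geq0\geq(g^--g)\,\Pi\qquad\text{on }(0,\infty).$$

Let $k=N-1$. If $l$ is even, complete $\xi_1,\dots,\xi_l$ to $2k$ nodes by an even number of copies of $1$. By Lemma 1, $g^-=g_k$ has the required sign.

If $l$ is odd, complete the list by one node $\delta>0$ and an even number of copies of $1$. The inequality for $g_k$ then holds on $(\delta,\infty)$. Since $g_k(\xi_1)=g(\xi_1)$, (S2) gives a limit $g^-\in\mathcal S$ along a sequence $\delta\to0$. This limit is rational of degree at most $k$, and it satisfies the inequality on $(0,\infty)$.

To obtain $g^+$, apply this construction to $\tilde g=1/(zg)$ and set $g^+=1/(z\tilde g^-)$, using (S1).

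*Step 2. Construction of $q$.* By (10), $D_j=P_jg^{(j)}/Q_j$ for $j=1,2$, where $\deg P_j\leq d+N$, $\deg Q_j\leq N-1$, and $Q_j>0$ on $(0,\infty)$. The product $\Delta\Pi$ has constant sign. If it is nonnegative, replace $g^{(1)}$ by $(g^{(1)})^+$ and $g^{(2)}$ by $(g^{(2)})^-$. Otherwise make the opposite choices. We obtain real rational functions $R_j=\eta_jD_j$, where the functions $\eta_j$ satisfy

$$\eta_1,\eta_2>0,\qquad(\eta_1-\eta_2)(D_1^2-D_2^2)\geq0\qquad\text{on }(0,\infty).$$

Now

$$(R_1-\mathrm iR_2)D_f=\eta_1D_1^2+\eta_2D_2^2+\mathrm i(\eta_1-\eta_2)D_1D_2.$$

At each point, the larger $\eta_j$ accompanies the larger $D_j^2$. Hence

$$|\eta_1-\eta_2|\,|D_1D_2|\leq\max_j\eta_j\cdot\max_jD_j^2\leq\eta_1D_1^2+\eta_2D_2^2.$$

Each $R_j$ has a numerator of degree at most $d+2N$. Its denominator has degree at most $2N-1$ and can be taken positive on $(0,\infty)$. We define $q(-t)$ as $R_1(t)-\mathrm iR_2(t)$ multiplied by both denominators. □

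Set $h=qf$ and $e=d+\deg q$. It remains to compare the Cauchy integral of $|D_h|$ with $|h|$. The key point is that it suffices to factor the real power sum

$$u=\tfrac12(h+h^*).$$

Indeed, $D_u=\operatorname{Re}D_h\geq|D_h|/\sqrt2$. Lemma 2 therefore gives $u=Pg$, with $g=g_\infty+\hat\sigma\in\mathcal S$ and $\deg P\leq e+1$. We define

$$d\mu(t)=-\frac{D_h(t)}{\pi P(-t)}\,dt,\qquad p=h-P\hat\mu. \tag{11}$$

> **Algorithm 2** Rational solver for complex coefficients
>
> 1: Choose $q$ by Lemma 3, and set $h=qf$.
>
> 2: Factor $(h+h^*)/2=Pg$, and define $\mu$ and $p$ by (11).
>
> 3: Form $\hat\mu_m$ by Lemma 1, and set $f_m=(p+P\hat\mu_m)/q$.
>
> 4: Compute $x_m=f_m(A)^{-1}b$.

**Proposition 2.** *The function $f_m$ of Algorithm 2 is rational of degree at most $m+2d+4N$. For $\theta<\pi/2$, it satisfies*

$$|h-qf_m|\leq\frac{4\sqrt2}{\cos^2(\pi/4+\theta/2)\cos(\theta/2)}\,\frac{|B|}{(1-|B|)^2}\,|u|\qquad\text{on }\Sigma_\theta. \tag{12}$$

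*In particular, (4) holds in case (b).*

**Proof.** Outside a finite set, (S3) gives $d\sigma=-D_u(t)\,dt/(\pi P(-t))$, and hence $d\mu=(D_h/D_u)\,d\sigma$. By Lemma 3, $\mu$ has angle $\pi/4$ and $|\mu|\leq\sqrt2\,\sigma$. Its support is infinite, so Lemma 1 applies. Moreover, (6) gives

$$|P(z)|\int\frac{d|\mu|}{|z+t|}\leq\frac{\sqrt2\,|P(z)g(z)|}{\cos(\theta/2)}=\frac{\sqrt2\,|u(z)|}{\cos(\theta/2)}. \tag{13}$$

Next, we have

$$P(z)\int_{1/j}^j\frac{d\mu}{z+t}=\int_{1/j}^j\frac{P(z)-P(-t)}{z+t}\,d\mu-\frac1\pi\int_{1/j}^j\frac{D_h(t)}{z+t}\,dt.$$

The first term on the right is a polynomial of degree at most $e$. Comparison with (9) shows that $p$ is a limit of such polynomials, so it is a polynomial of degree at most $e$. Thus $f_m=(pT+PS)/(qT)$ has degree at most $m+e\leq m+2d+4N$.

Since $h-qf_m=P(\hat\mu-\hat\mu_m)$, (12) follows from (7) and (13). For $\theta=0$, the constant is $8\sqrt2<12$, and $|u|=|\operatorname{Re}h|\leq|qf|$. Dividing by $|q|$ gives (4) away from the zeros of $q$. The inequality extends to these points by continuity. □

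### 2.4 Extension to complex coefficients on a sector

Off the positive axis, $|u|$ may be much larger than $|h|$. We compensate by adding nodes where this happens. The next lemma bounds their number. We refer to [15] for the potential theory used in its proof.

**Lemma 4.** *Let $F\not\equiv0$ be holomorphic in $\Omega$. Suppose that each linear combination of $F$ and $F^*$ either vanishes identically or has at most $K$ zeros in $\Omega$, counted with multiplicity. Then there are $2k$ symmetric nodes, with $0\leq k\leq23K$, whose associated product $B_1$ satisfies*

$$|B_1F^*|\leq4|F|\qquad\text{on }\Sigma_{\pi/2}.$$

**Proof.** Let $B_0$ be the product of the $\varphi_\zeta$ over the zeros of $F$. By Jensen's formula,

$$\Psi:=\log\max(|F|,|F^*|)=\frac1{2\pi}\int_0^{2\pi}\log|F^*-e^{\mathrm iy}F|\,dy.$$

The Riesz measure $\chi$ of the subharmonic function $\Psi$ is thus an average of zero-counting measures. Its mass is at most $K$. Let

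$$G(z)=-\int\log|\varphi_\zeta(z)|\,d\chi(\zeta)\geq0$$

be its Green potential. The functions $\Psi$ and $-G$ have the same Riesz measure, and $\log|F/B_0|$ is harmonic. Hence

$$\Psi=H-G+\log|F/B_0| \tag{14}$$

for a harmonic function $H$ on $\Omega$.

We draw three consequences from (14).

- Since $\Psi\geq\log|F^*|$, we have $|B_0F^*|\leq e^H|F|$.
- Since $\Psi\geq\log|F|$, we have $H\geq\log|B_0|$. The right-hand side tends to zero at $\partial\Omega\cup\{\infty\}$, so $H\geq0$ by the minimum principle.
- On $(0,\infty)$ we have $\Psi=\log|F|$. Thus $H\leq G$ there, except possibly at the zeros of $F$.

By (2), for every $\zeta\in\Omega$,

$$\int_{\mathbb R}-\log|\varphi_\zeta(e^v)|\,dv\leq\int_{\mathbb R}-\log|\tanh(v/4)|\,dv=\pi^2.$$

The nonnegative numbers $H_j=\int_j^{j+1}H(e^v)\,dv$, $j\in\mathbb Z$, therefore have sum at most $\pi^2K$. Put $n_j=\lfloor3H_j/\log4\rfloor$. Then $\sum_jn_j\leq22K$.

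We take as nodes the zeros of $F$, their conjugates, and $2n_j$ copies of $e^j$ for each $j$. This gives $k\leq23K$.

Let $z\in\Sigma_{\pi/2}$, with $j\leq\log|z|\leq j+1$. For every $v\in[j,j+1]$, (2) gives $|\varphi_{e^v}(z)|\leq1/2$. Harnack's inequality then gives $H(z)\leq3H(e^v)$, and integration yields $H(z)\leq3H_j$. Therefore

$$|B_1(z)F^*(z)|\leq4^{-n_j}e^{3H_j}|F(z)|\leq4|F(z)|.\qquad\square$$

**Proposition 3.** *After at most $46d+115N$ suitable pairs of nodes are added, Algorithm 2 produces a function satisfying the degree bound and the estimate (4) of case (c).*

**Proof.** We use the following bound [14, Part III, Problem 206.2]. A nonzero sum $\sum_{i=1}^Na_ie^{\alpha_iv}$, with complex coefficients, has at most $N-1+(\alpha_1-\alpha_N)Y/(2\pi)$ zeros in a horizontal strip of height $Y$.

Taking $z=e^v$ and $Y=2\pi$, we see that Lemma 4 applies to $f$ with $K=N+d$. It also applies to $q$ with $K=d+4N$. Together, the two applications give at most $46d+115N$ pairs of nodes. Their product $B_1$ satisfies $|B_1h^*|\leq16|h|$, and hence $|B_1u|\leq\frac{17}2|h|$, on $\Sigma_{\pi/2}$.

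Run Algorithm 2 with the original and the added nodes. The degree is at most $m+48d+119N$. In (12), $B$ is replaced by $BB_1$, and

$$\frac{|BB_1|}{(1-|BB_1|)^2}\,|u|\leq\frac{17}{2}\,\frac{|B|}{(1-|B|)^2}\,|qf|.$$

Since $\cos(\theta/2)\geq1/\sqrt2$, division by $|q|$ gives (4) with the stated constant. □

**Proof of Theorem 1.** Propositions 1–3 establish (4). The meromorphic function $f_m/f$ therefore has no pole on $\Sigma_\theta$, and

$$|f_m/f-1|\leq\delta:=\frac{\Gamma\beta}{(1-\beta)^2}\qquad\text{on }E.$$

Since $\Gamma\geq4$ and $\Gamma\beta\leq1/3$, we have $(1-\beta)^2-\Gamma\beta\geq1/2$. Hence $\delta<1$, and $F=1-f/f_m$ is holomorphic near $E$, with

$$\max_E|F|\leq\frac{\delta}{1-\delta}\leq2\Gamma\beta.$$

At the eigenvalues of $A$, $f$ is nonzero, so $f_m$ is finite and nonzero. Finally, $x-x_m=F(A)x$ and $b-f(A)x_m=F(A)b$, which gives (5). □

## 3 Lower bounds for rational solvers

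Let $0<\varepsilon<1$. Suppose that a fixed rational function $r$ satisfies $\|x-r(A)b\|\leq\varepsilon\|x\|$ for all nonsingular systems (1) with a given $f$ and Hermitian $A$ with spectrum in $[\lambda_-,\lambda_+]$. Scalar matrices then show that

$$|1-rf|\leq\varepsilon\quad\text{on }[\lambda_-,\lambda_+]\setminus f^{-1}(0). \tag{15}$$

The following bounds concern such solvers. They do not address methods that adapt $r$ to $A$ and $b$.

**Proposition 4.**

1. *For any $N$ exponents, there are real coefficients such that every $r$ satisfying (15) has degree at least $N-1$.*
2. *Let $f(z)=\sqrt z\prod_{j=1}^d(z-\xi_j)$, where $d\geq0$ and the $\xi_j\in(\lambda_-,\lambda_+)$ are distinct. Every real $r$ satisfying (15) has degree*
$$M\geq\frac{\ell}{2\pi^2}\log\frac1\varepsilon+\frac{d-1}2.$$

In item 2 we have $s=0$, so Corollary 1 gives the upper bound $\lceil\frac{\ell}{2\pi^2}\log\frac{16}{\varepsilon}\rceil+d$. Thus the leading constant is sharp, and the additive term has the right order for this family.

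**Proof.** By (15), each zero of $f$ in the interval is a pole of $r$.

1. Choose a nonzero real combination of the $N$ powers that vanishes at $N-1$ given points of the interval. All its coefficients are nonzero by Descartes' rule, and $r$ has at least $N-1$ poles.

2. Write $r\prod_j(z-\xi_j)=U/V$, with coprime real polynomials satisfying $\deg U\leq M$ and $\deg V\leq M-d$. Put $R(w)=V(w^2)-wU(w^2)$. By (15),

$$\Big|\frac{R(w)}{R(-w)}\Big|\leq\frac{\varepsilon}{2-\varepsilon}<\varepsilon\qquad\text{for }\sqrt{\lambda_-}\leq w\leq\sqrt{\lambda_+}.$$

By adding a small real constant to $V$, we may assume that $V(0)\neq0$, while keeping coprimality and the strict bound by $\varepsilon$. Then $R$ has no zero on the imaginary axis.

Let $n_+$ and $n_-$ be the numbers of its zeros in the right and left half-planes. We have $n_++n_-\leq2M+1$. The real part of $R(\mathrm iy)$ is $V(-y^2)$, which has at most $2(M-d)$ real zeros. On each complementary interval, the argument of $R(\mathrm iy)$ changes by at most $\pi$. The total change is $\pi(n_--n_+)$, so $|n_+-n_-|\leq2(M-d)+1$. It follows that $n_+\leq2M-d+1$.

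For $w>0$, each zero in the left half-plane contributes a factor at least one to $|R(w)/R(-w)|$. The lower bound in (3) therefore gives $\varepsilon>e^{-\pi^2n_+/\ell}$, and the claim follows. □

## 4 Extensions and remarks

### 4.1 Positive coefficients and exponents in $(0,1)$

This case contains the setting of [1, Proposition 2]. Here $d=s=0$, and for Hermitian $A$ the rate in Corollary 1 is the one already given by [4]. The constant can be lowered by using the range of the exponents.

**Proposition 5.** *Let $c_i>0$ and $0<\alpha_i<1$, and put $\tau=\max(\alpha_1,1-\alpha_N)<1$. Let $g=f/z\in\mathcal S$ and $f_m=zg_m$, which has degree at most $m$. If $A$ is Hermitian positive definite and $\beta$ is the maximum of $|B|$ on its spectrum, then*

$$\|x-x_m\|\leq\Big[\Big(\frac{1+\beta}{1-\beta}\Big)^{2\tau}-1\Big]\|x\|.$$

The general-node bound $4\beta/(1-\beta)^2$ of [4, Theorem 2.1] is this expression with $\tau=1$.

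**Proof.** Let $y=\arg z\in[0,\pi)$. Then $\arg g\in[(\alpha_N-1)y,(\alpha_1-1)y]$ and $\arg g_m\in[-y,0]$. By symmetry, $\Lambda=\log g-\log g_m$ satisfies $|\operatorname{Im}\Lambda|<\tau\pi$ on $\Omega$. Thus $\tanh(\Lambda/(4\tau))$ is bounded by one in modulus, and it vanishes at the nodes with their multiplicities. By the Schwarz lemma, it is bounded by $|B|$. On the spectrum, $\Lambda$ is real, so $|\Lambda|\leq4\tau\operatorname{artanh}\beta$. Since $f/f_m=e^\Lambda$, the estimate follows. □

### 4.2 Indefinite and time-dependent problems

Let $A$ be Hermitian positive definite with $\kappa=10^6$, and let $\varepsilon=10^{-8}$. The first term of the real count in Corollary 1 is then at most $18$.

- For $A^\alpha-A^{\alpha-\eta}$ with $0<\eta<\alpha<1$, the form used in [1, Example 3], at most $19$ systems are needed whenever this matrix is invertible, however small $\eta$ is.
- For $A^{1.9}+A^{0.1}$, with the exponents of [1, Example 4b], at most $20$ are needed.

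A Crank–Nicolson step for $y'=\sum_ic_iA^{\alpha_i}y$, with complex $c_i$, is an MFLS with at most $N+1$ terms. When it is nonsingular, Corollary 1 bounds its cost independently of the time step.

### 4.3 Negative exponents and non-Hermitian matrices

If some exponents are negative, apply Theorem 1 to $z^kf$ for an integer $k\geq-\alpha_N$, and divide the approximant by $z^k$. The relative error is unchanged, and the degree grows by at most $k$.

Suppose that the numerical range of $A$ lies in $\Sigma_\theta\cap\{\lambda_-\leq|z|\leq\lambda_+\}$, with $\theta<\pi/2$. Place $2k$ nodes at each point $\lambda_-e^j$, $0\leq j\leq\log\kappa$. By (2), $\beta\leq4^{-k}$. Case (c) then gives accuracy $\varepsilon\leq2/3$ with

$$O\big(\log(e\kappa)\log(\Gamma/\varepsilon)+N+d\big)$$

classical systems, with an absolute implied constant.

## 5 Conclusion

For Hermitian positive definite matrices, every nonsingular MFLS can be solved at the rate of the single FLS $A^{1/2}x=b$, with $O(N+d)$ additional classical systems and with constants independent of the coefficients. This removes the restrictions in [1] on the location of the positive spectrum and on the exponents, as well as the Stieltjes assumption behind [4].

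The counts assume exact arithmetic and exact shifted solves, some of which may be complex or indefinite. They exclude the construction of $f_m$, a scalar problem independent of $n$ whose numerical stability is not studied here. For complex coefficients, spectra outside the open right half-plane are not covered, and the constant $120$ has not been optimized.
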